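# The Limits of TensorSketch: Complex Random Variables Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

`TensorSketch` (Pham and Pagh, 2013) and its dense counterpart (Kar and Karnick, 2012) compress a tensor of order $p$ by taking $D$ rank-one measurements. Complex random variables reduce the sufficient value of $D$ from $3^p$ to $2^p$ (Wacker et al., 2023; Sharma et al., 2026). It has not been known how much more could be gained from other distributions, dependent measurements or better estimators.

We determine the exact exponential rate. Among all norm-preserving sketches of $(\mathbb R^d)^{\otimes p}$ built from rank-one measurements and arbitrary linear post-processing, the least number of measurements is $(d\,e^{1-H_d})^p e^{\pm O(\sqrt p)}$, where $H_d$ is the harmonic number. The base tends to $e^{1-\gamma}\approx1.526$, and independent complex measurements attain it. We also prove exponential lower bounds for the polynomial kernel and for adaptive algorithms with arbitrary estimators. The latter remove the conditioning assumption of Meyer, Swartworth and Woodruff (2025). The main tool is a new sharp inequality for complex Gaussian matrices.

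## 1 Introduction

The polynomial kernel $\langle x,y\rangle^p$ is the inner product of $x^{\otimes p}$ and $y^{\otimes p}$ in a space of dimension $d^p$. The standard sketches of this space follow one template:

$$
\Phi(x_1\otimes\cdots\otimes x_p)=L\,(W_1x_1\odot\cdots\odot W_px_p). \tag{1}
$$

Here each $W_j$ is a $D\times d$ matrix, $\odot$ is the entrywise product, and $L$ is a linear map. Kar and Karnick (2012) take dense random $W_j$ and let $L$ be a scalar. In `TensorSketch`, $W_j$ is a `CountSketch` followed by a Fourier transform, and $L$ is the inverse transform. Both have variance bounds of order $3^p/D$.

Wacker et al. (2023) obtain $2^p/D$ for the dense sketch by using complex weights. Sharma et al. (2026) obtain the same bound for `TensorSketch` by using fourth roots of unity. They ask whether higher roots of unity give better guarantees. They also note that control variates and maximum likelihood estimators have not been developed for `TensorSketch`. Behind both points is one question: how small can $D$ be made by any choice of random variables and any estimator?

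The obstacle to an answer is cancellation. Nearly parallel rank-one measurements span tensors that are far from rank one, and an ill-conditioned $L$ can extract them. This can save an exponential factor (Remark 1), so a lower bound cannot treat the measurements one at a time.

**Contributions.** We prove three results on sketching.

1. **The exact rate** (Theorem 2). The smallest $D$ for which (1) preserves norms is $(d\,e^{1-H_d})^p e^{\pm O(\sqrt p)}$. The joint law of $L,W_1,\dots,W_p$ is unrestricted, and the sketch may be biased.
2. **Arbitrary estimators** (Theorem 3). Exponentially many measurements are needed even if they are chosen adaptively and processed in any way. With $e^{o(p)}$ measurements, the best approximation ratio has the same exponential rate as with a single random complex measurement.
3. **The polynomial kernel** (Theorem 4). For large $d$, preserving only the span of the feature vectors $x^{\otimes p}$ already requires $D\ge(e/2)^pe^{-O(\sqrt p)}$.

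The first two rest on the following inequality (Theorem 6), and the third on a variant of its proof. If $G=\sum_a g_aX_a$ with independent standard complex Gaussians $g_a$, then for $0<\theta<1$,

$$
\mathbb E\operatorname{tr}(GG^*)^\theta\le\Gamma(1+\theta)\,\frac{\operatorname{tr}(\mathbb E\,GG^*)^\theta+\operatorname{tr}(\mathbb E\,G^*G)^\theta}{2}.
$$

Jensen's inequality gives this with constant $1$. The optimal constant $\Gamma(1+\theta)$ is smaller than $1$, and we gain it once for each mode of the tensor. For real Gaussians no constant below $1$ is valid. Complex random variables therefore drive both the best sketch and the proof that it is best.

**Implications of our results.** No choice of roots of unity or hash functions takes `TensorSketch` below the base $1.526$ in high dimension. No estimator makes its dimension subexponential on general tensors. We also obtain unconditional exponential lower bounds for estimating traces and spectral norms from Kronecker-structured queries.

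**Organization of the paper.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results and proves the exact rate and the matrix inequality. Section 5 tabulates the constants, and Section 6 lists what remains open. The other proofs are in the appendix.

## 2 Related Work

Avron et al. (2014) proved that `TensorSketch` preserves the norm of every tensor with $D=O(3^p)$. Wacker et al. (2023) proved the bound $O(2^p)$ for dense complex sketches. Ahle et al. (2020) showed that exponential dependence is necessary for tensorized Rademacher sketches and for `TensorSketch`. Meyer and Avron (2023) did so for Hutchinson's estimator with Kronecker vectors. Bamberger et al. (2021) and Beretta and Musco (2026) analyze Kronecker and Khatri–Rao embeddings. All these results concern particular distributions.

The closest earlier work is by Meyer, Swartworth and Woodruff (2025). They prove exponential lower bounds for adaptive Kronecker queries by hiding a random product vector in Gaussian noise. Their bounds assume that the queries are well conditioned, which limits the cancellations described above. We use their type of hard instance, with a complex product vector, and need no such assumption.

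Recursive sketches (Ahle et al., 2020) and tensor-train sketches (Cazeaux et al., 2026) have dimension polynomial in $p$. They multiply in several layers, so they are not small instances of (1). Our results show that leaving the template is necessary.

Theorem 6 is a noncommutative Khintchine inequality in the sense of Lust-Piquard and Pisier (1991). Sharp constants are known for even moments (Buchholz, 2001) and for the lower bound on the trace norm (Haagerup and Musat, 2007). To our knowledge, the upper bound proved here is new. Its proof combines Gaussian integration by parts for resolvents, as in Haagerup and Thorbjørnsen (2005), with an unnormalized form of the operator scaling flow of Kwok et al. (2018).

Several other ideas are borrowed. Bounding the ranks of flattenings and partial derivative matrices comes from Nisan and Wigderson (1997) and Raz (2009). Lemma 8 is related to complex hypercontractivity (Janson, 1983) and to Hankel forms on Fock space (Janson et al., 1987). The upper bound in Theorem 2 follows the principle that entropy determines the sample size in importance sampling (Chatterjee and Diaconis, 2018).

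## 3 Preliminaries

**Notation.** Throughout, $d\ge2$, $N=d^p$, $H_d=\sum_{k\le d}1/k$, and $\gamma$ is Euler's constant. Logarithms are natural. The pairing $\langle u,T\rangle=\sum_iu_iT_i$ is bilinear. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and spectral norms. A standard complex Gaussian is circularly symmetric with $\mathbb E|g|^2=1$.

**Definition 1 (Size of a sketch).** A *product tensor* is $u=u_1\otimes\cdots\otimes u_p$ with $u_j\in\mathbb C^d$, and $\langle u,T\rangle$ is a *rank-one measurement* of $T$. A linear map $\Phi:(\mathbb C^d)^{\otimes p}\to\mathbb C^n$ has *size at most $D$* if

$$
\Phi T=\sum_{l=1}^D\langle u^{(l)},T\rangle\,c_l
$$

for some product tensors $u^{(l)}$ and vectors $c_l\in\mathbb C^n$.

These are exactly the maps (1). The real and Complex-to-Real (CtR) versions of `TensorSketch` and of the dense sketch all have size at most their output dimension.

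**Definition 2 (Distortion).** A random linear map $\Phi$ has *distortion* $K\ge1$ on a real subspace $\mathcal E$ if, for every $T\in\mathcal E$,

$$
\Pr\big[\|T\|^2\le\|\Phi T\|^2\le K\|T\|^2\big]\ge3/4 .
$$

**Definition 3 (Random complex product).** Let $w=w_1\otimes\cdots\otimes w_p$, where the $w_j$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb C^d$. Thus $\|w\|^2=N$. For $q>-1$, a coordinate of $w_j$ has absolute moment of order $2q$ equal to

$$
m_d(q)=\frac{d^q\,\Gamma(1+q)\,\Gamma(d)}{\Gamma(d+q)}.
$$

Put $\mu_d=\log d+1-H_d$ and $\nu_d=H_{d-1}-\log d$. Both lie in $(0,1)$.

The function $\log m_d$ vanishes at $0$ and $1$, with slopes $-\nu_d$ and $\mu_d$ there. Its second derivative is at most $\sum_{k\ge1}(k+q)^{-2}$. Taylor's theorem gives

$$
m_d(1+t)\le e^{\mu_dt+t^2}\qquad(t\ge-1), \tag{2}
$$

$$
m_d(t)\le e^{-\nu_dt+t^2}\quad(t\ge0),\qquad m_d(-t)\le e^{\nu_dt+3t^2}\quad(0\le t\le\tfrac12). \tag{3}
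$$

Concavity of the digamma function shows that $m_d(1/2)$ decreases in $d$. Hence $m_d(1/2)\le2\sqrt2/3<1/1.06$.

We use two standard tools. Gaussian integration by parts states that $\mathbb E[\bar g_aF]=\mathbb E[\partial F/\partial g_a]$ for smooth $F$ with polynomially bounded derivatives. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_l Y_l|^r\le2\sum_l\mathbb E|Y_l|^r$ for independent centered $Y_l$ and $1\le r\le2$.

## 4 Optimal Sketches from Rank-One Measurements

| Sketch or algorithm | Measurements | Source |
|---|---|---|
| Real `TensorSketch` | $O(3^p)$ suffice | Avron et al. (2014) |
| Dense CtR sketch | $O(2^p)$ suffice | Wacker et al. (2023) |
| CtR `TensorSketch`, on inputs $x^{\otimes p}$ | $O(2^p)$ suffice | Sharma et al. (2026) |
| Best sketch of the form (1) | $(1.526\ldots)^p$ necessary and sufficient | Theorem 2 |
| Adaptive queries, any estimator | $(1.128\ldots)^p$ necessary | Theorem 3 |
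| Form (1), symmetric tensors only | $(1.359\ldots)^p$ necessary | Theorem 4 |

*Table 1: Measurements needed for constant distortion and constant success probability. The last three rows give the limiting base for large $d$ and omit factors $e^{O(\sqrt p)}$.*

We begin with three elementary facts, proved in Appendix A.

**Lemma 1.** *Let $M\neq0$ be a linear map and $\eta\in(0,1)$.*

*(a) If $q\ge1$ or $-1<q<0$, then $\mathbb E\|Mw\|^{2q}\le m_d(q)^p\|M\|_F^{2q}$, with equality at $q=1$.*

*(b) If $\|z\|^2=N$ and the law of $z$ is invariant under multiplication by $e^{i\phi}$, then $\Pr[\|\operatorname{Re}z\|^2<\eta^2N/2]\le\eta$.*

*(c) If $Z$ is a standard real Gaussian vector, then $\Pr[\|MZ\|^2\le\eta\|M\|_F^2]\le\sqrt{e\eta}$.*

**Theorem 2 (Exact rate).**

*(a) Let $\varepsilon,\delta\in(0,1)$ and $\ell=\log(4/(\varepsilon^2\delta))$. Let $\Phi T=D^{-1/2}(\langle w^{(l)},T\rangle)_{l\le D}$, where the $w^{(l)}$ are independent copies of $w$. If*

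$$
\log D\ge\mu_dp+2\sqrt{p\ell}+\ell,
$$

*then every $T$ satisfies $\big|\|\Phi T\|^2-\|T\|^2\big|\le\varepsilon\|T\|^2$ with probability at least $1-\delta$.*

*(b) Every random linear map of size at most $D$ with distortion $K$ on $(\mathbb R^d)^{\otimes p}$ satisfies*

$$
\log D\ge\mu_dp-2\sqrt{p\,(16+\log K)} .
$$

*Hence, for each fixed $K>1$, the optimal size is $(d\,e^{1-H_d})^pe^{\pm O(\sqrt p)}$, uniformly in $d$.*

**Proof.** **Upper bound.** Let $\|T\|=1$ and $Y=|\langle w,T\rangle|^2$, so that $\mathbb EY=1$. For $0<t\le1$, Lemma 1(a) and (2) give

$$
\mathbb E|Y-1|^{1+t}\le\mathbb EY^{1+t}+1\le2e^{\mu_dtp+t^2p}.
$$

By the inequalities of Markov and von Bahr–Esseen, the failure probability is at most $4\varepsilon^{-2}D^{-t}e^{\mu_dtp+t^2p}$. Take $t=\min\{1,\sqrt{\ell/p}\}$.

**Lower bound.** By Theorem 5 below and (2), every fixed $\Phi$ of size at most $D$ satisfies

$$
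\mathbb E\|\Phi w\|^{2(1-t)}\le D^t\,e^{-\mu_dtp+t^2p}\,\|\Phi\|_F^{2(1-t)}\qquad(0<t<1). \tag{4}
$$

Let $Z$ be a standard real Gaussian tensor, and take $Z,w,\Phi$ independent. By Markov's inequality and Lemma 1(b,c), each of the events

$$
\|Z\|^2\le10N,\qquad\|\operatorname{Re}w\|^2\ge N/200,\qquad\|\Phi\|_F^2\le300\|\Phi Z\|^2
$$

fails with probability at most $1/10$. The distortion guarantee fails on each of $Z$ and $\operatorname{Re}w$ with probability at most $1/4$.

So with probability at least $1/5$, we have both $\|\Phi\|_F^2\le3000KN$ and $\|\Phi\operatorname{Re}w\|^2\ge N/200$. On this event $\Phi\ne0$ and

$$
\max\{\|\Phi w\|^2,\|\Phi\bar w\|^2\}\ge\frac{\|\Phi\|_F^2}{6\cdot10^5K}.
$$

The tensors $w$ and $\bar w$ have the same law. Condition on $\Phi$ and apply Markov's inequality to (4). This gives

$$
\tfrac15\le2\cdot6\cdot10^5K\cdot D^te^{-\mu_dtp+t^2p},
$$

and therefore $\log D\ge\mu_dp-tp-(16+\log K)/t$. Take $t=\sqrt{(16+\log K)/p}$. If this value is at least $1$, the claim is trivial. ∎

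**Remark 1 (Real measurements).** The tensor $\bigotimes_j(a_j+sb_j)$ is a polynomial of degree $p$ in $s$. By interpolation, its value at $s=i$ is a linear combination of its values at $s=0,\dots,p$. One complex measurement therefore costs $p+1$ real ones, and the rate in Theorem 2 also holds for real $W_j$ and $L$.

Cancellation is essential for this. If a sketch only lists real rank-one measurements, subadditivity of $y^\theta$ proves the analogue of (4) for real $w_j$. That gives the larger base $e^{2-\gamma}/2\approx2.07$ as $d\to\infty$. Theorem 2 shows that simulating complex measurements is, at the exponential scale, all that post-processing can achieve.

We next allow arbitrary algorithms. An algorithm has *ratio* $K$ if, on every input, its output lies between the target and $K$ times the target with probability at least $3/4$. Its queries use adaptively chosen product tensors $u,u'$, real or complex, and the answers are exact.

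**Theorem 3 (Adaptive algorithms).** *Consider estimating*

1. *$\|T\|^2$ for $T\in(\mathbb R^d)^{\otimes p}$, from queries $\langle u,T\rangle$;*
2. *$\operatorname{tr}M$ for positive semidefinite $M\in\mathbb R^{N\times N}$, from queries $u^\top Mu'$;*
3. *$\|M\|_{\rm op}^2$ for symmetric $M\in\mathbb R^{N\times N}$, from queries $Mu$.*

*There is an absolute constant $c>0$ such that, in each problem, every algorithm with $D\ge1$ queries and ratio $K$ satisfies*

$$
D\ge c\,K^{-\theta}m_d(\theta)^{-p}\qquad\text{for all }0<\theta<1 .
$$

*In particular,*

$$
D\ge\frac{c\cdot1.06^p}{\sqrt K}\qquad\text{and}\qquad\log K\ge\nu_dp-2\sqrt{p\log(D/c)} .
$$

*In problems 1 and 2, one complex query achieves $\log K=\nu_dp+O(\sqrt p)$.*

The proof is in Appendix B. For the polynomial kernel, a sketch need only preserve linear combinations of the vectors $x^{\otimes p}$. These form the space $\mathrm{Sym}^p(\mathbb R^d)$ of symmetric tensors. The next result is proved in Appendix C.

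**Theorem 4 (Polynomial kernel).** *Every random linear map of size at most $D$ with distortion $K$ on $\mathrm{Sym}^p(\mathbb R^d)$ satisfies*

$$
\log D\ge\Big(1-\log2-\frac pd\Big)p-2\sqrt{p\,(16+\log K)} .
$$

We now prove the moment bound used in Theorem 2. It holds whatever the conditioning of the measurements.

**Theorem 5 (Moment bound).** *If $\Phi$ has size at most $D$ and $0<\theta<1$, then*

$$
\mathbb E\|\Phi w\|^{2\theta}\le D^{1-\theta}\,m_d(\theta)^p\,\|\Phi\|_F^{2\theta}.
$$

**Proof.** View $\Phi$ as an array with one output index and $p$ input indices. Let $g_1,\dots,g_p$ be independent standard complex Gaussian vectors in $\mathbb C^d$.

For $0\le k\le p$ and $S\subseteq[k]$, define a matrix $M_{k,S}$ as follows. Contract the input indices $k+1,\dots,p$ with $g_{k+1},\dots,g_p$. Use the output index and the indices in $S$ for the rows, and the indices in $[k]\setminus S$ for the columns. Put

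$$
F_k=2^{-k}\sum_{S\subseteq[k]}\mathbb E\operatorname{tr}(M_{k,S}M_{k,S}^*)^\theta .
$$

Thus $F_0=\mathbb E\|\Phi(g_1\otimes\cdots\otimes g_p)\|^{2\theta}$.

Fix $S\subseteq[k-1]$ and condition on $g_{k+1},\dots,g_p$. Then $M_{k-1,S}=\sum_ag_{k,a}X_a$ for fixed matrices $X_a$. Placing the $X_a$ side by side gives $M_{k,S}$, and stacking them gives $M_{k,S\cup\{k\}}$. Hence

$$
\sum_aX_aX_a^*=M_{k,S}M_{k,S}^*,\qquad\sum_aX_a^*X_a=M_{k,S\cup\{k\}}^*M_{k,S\cup\{k\}} .
$$

Theorem 6 below now gives $F_{k-1}\le\Gamma(1+\theta)F_k$.

Each $M_{p,S}$ is a sum of $D$ matrices of rank at most one, and its Frobenius norm is $\|\Phi\|_F$. By concavity, $F_p\le D^{1-\theta}\|\Phi\|_F^{2\theta}$. Therefore

$$
F_0\le\Gamma(1+\theta)^pD^{1-\theta}\|\Phi\|_F^{2\theta}.
$$

Finally, write $g_j=r_jw_j$ with $r_j=\|g_j\|/\sqrt d$ independent of $w_j$. Then $F_0=(\mathbb Er_1^{2\theta})^p\,\mathbb E\|\Phi w\|^{2\theta}$ and $\Gamma(1+\theta)=m_d(\theta)\,\mathbb Er_1^{2\theta}$. The radial factors cancel. ∎

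**Theorem 6 (Sharp inequality for complex Gaussian matrices).** *Let $X_1,\dots,X_d$ be complex matrices of the same shape, and let $g_1,\dots,g_d$ be independent standard complex Gaussians. Put*

$$
G=\sum_ag_aX_a,\qquad A=\sum_aX_aX_a^*,\qquad B=\sum_aX_a^*X_a .
$$

*If $\xi$ is exponential with mean $1$, then*

$$
\mathbb E\log\det(I+GG^*)\le\tfrac12\,\mathbb E\big[\log\det(I+\xi A)+\log\det(I+\xi B)\big]. \tag{5}
$$

*Consequently, for $0<\theta<1$,*

$$
\mathbb E\operatorname{tr}(GG^*)^\theta\le\Gamma(1+\theta)\,\frac{\operatorname{tr}A^\theta+\operatorname{tr}B^\theta}2 . \tag{6}
$$

*Both are equalities when all $X_a$ are diagonal.*

**Proof.** All integrands below and their derivatives grow at most polynomially in $g$. We may therefore differentiate under expectations and integrate by parts.

**Step 1: Integration by parts.** Put $R_u=(I+uGG^*)^{-1}$ and $R'_u=(I+uG^*G)^{-1}$. Then

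$$
\log\det(I+GG^*)=\int_0^1\operatorname{tr}(G^*R_uG)\,du .
$$

We have $\partial G/\partial g_a=X_a$ and $\partial G^*/\partial g_a=0$. The second identity is where complex variables are needed. It gives

$$
\frac{\partial(R_uG)}{\partial g_a}=R_uX_a(I-uG^*R_uG)=R_uX_aR'_u . \tag{7}
$$

Write $G^*=\sum_a\bar g_aX_a^*$, integrate by parts, and use the Cauchy–Schwarz inequality:

$$
\begin{aligned}
\mathbb E\operatorname{tr}(G^*R_uG)&=\mathbb E\sum_a\operatorname{tr}(X_a^*R_uX_aR'_u)\\
&\le\tfrac12\,\mathbb E\sum_a\big(\|R_uX_a\|_F^2+\|X_aR'_u\|_F^2\big)\\
&=\tfrac12\,\mathbb E\big[\operatorname{tr}(AR_u^2)+\operatorname{tr}(BR_u'^2)\big].
\end{aligned}
$$

Since $\int_0^1(1+u\lambda)^{-2}du=(1+\lambda)^{-1}$, integrating over $u$ yields

$$
\mathbb E\log\det(I+GG^*)\le\tfrac12\,\mathbb E\big[\operatorname{tr}(AR_1)+\operatorname{tr}(BR'_1)\big]. \tag{8}
$$

**Step 2: A flow on the coefficients.** Starting from the given matrices, let

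$$
\dot X_a=-\tfrac14(AX_a+X_aB),
$$

where $A$, $B$ and $G$ are now formed from $X_a(t)$. Put $h(t)=\operatorname{tr}A=\operatorname{tr}B=\sum_a\|X_a\|_F^2$. Then $\dot h=-\frac12(\operatorname{tr}A^2+\operatorname{tr}B^2)\le0$, so the solution exists for all $t\ge0$.

Let $\Lambda(t)=\mathbb E\log\det(I+GG^*)$. We have $\dot G=-\frac14(AG+GB)$, $R_1GG^*=I-R_1$ and $G^*R_1G=I-R'_1$. Therefore

$$
\dot\Lambda=-\tfrac12\,\mathbb E\big[\operatorname{tr}A(I-R_1)+\operatorname{tr}B(I-R'_1)\big]\ge\Lambda-h,
$$

where the inequality is (8) at time $t$. Also $0\le\Lambda\le h\le h(0)$. Multiplying by $e^{-t}$ and integrating over $[0,\infty)$ gives

$$
\Lambda(0)\le\int_0^\infty e^{-t}h(t)\,dt=\mathbb E\int_0^\xi h(t)\,dt . \tag{9}
$$

**Step 3: A decreasing potential.** Fix $\xi>0$. For $0\le t\le\xi$, put $\tau=\xi-t$ and

$$
P(t)=\int_0^th(s)\,ds+\tfrac12\log\det(I+\tau A(t))+\tfrac12\log\det(I+\tau B(t)).
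$$

At a given time, choose orthonormal eigenbases of $I+\tau A$ and $I+\tau B$, with eigenvalues $\alpha_i$ and $\beta_j$. In these bases set $\omega_{ij}=\sum_a|(X_a)_{ij}|^2$, so that $h=\sum_{i,j}\omega_{ij}$. From $\dot A=-\frac12\big(A^2+\sum_aX_aBX_a^*\big)$ we get

$$
\frac d{dt}\log\det(I+\tau A)=\operatorname{tr}\big[(I+\tau A)^{-1}(\tau\dot A-A)\big]=-\sum_{i,j}\omega_{ij}\frac{\alpha_i+\beta_j}{2\alpha_i}.
$$

The same formula holds for $B$, with $2\beta_j$ in the denominator. Hence

$$
\dot P=\sum_{i,j}\omega_{ij}\Big(1-\frac{(\alpha_i+\beta_j)^2}{4\alpha_i\beta_j}\Big)\le0 .
$$

The inequality $P(\xi)\le P(0)$ reads

$$
\int_0^\xi h(t)\,dt\le\tfrac12\log\det(I+\xi A(0))+\tfrac12\log\det(I+\xi B(0)).
$$

Together with (9), this proves (5).

**Step 4: Fractional powers.** By scaling, there is a constant $c_\theta>0$ with

$$
\lambda^\theta=c_\theta\int_0^\infty\log(1+s\lambda)\,s^{-\theta-1}ds\qquad(\lambda\ge0). \tag{10}
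$$

Apply (5) to the matrices $\sqrt sX_a$, integrate in $s$, and use $\mathbb E\xi^\theta=\Gamma(1+\theta)$. This proves (6).

If the $X_a$ are diagonal, then $|G_{ii}|^2$ has the law of $\xi A_{ii}=\xi B_{ii}$, so equality holds. ∎

**Remark 2.** Let the $\sqrt d\,X_a$ be anticommuting Hermitian unitaries, and let $g$ be a *real* Gaussian vector. Then $A=B=I$ and $GG^*=(\|g\|^2/d)I$. Letting $d\to\infty$ shows that the real analogue of (6) has best constant $1$.

## 5 Numerical Values of the Rates

The results are theoretical and we report no experiments. Table 2 evaluates the closed forms at the input dimensions used in the experiments of Sharma et al. (2026).

| Base of the exponential | $d=2$ | $d=8$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|
| Worst-case variance of the sketch in Theorem 2(a), $m_d(2)$ | 1.333 | 1.778 | 1.818 | 2 |
| Optimal size of a sketch, $e^{\mu_d}$ | 1.213 | 1.436 | 1.453 | 1.526 |
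| Lower bound on adaptive queries, $1/m_d(1/2)$ | 1.061 | 1.111 | 1.114 | 1.128 |
| Optimal ratio for norm or trace with $e^{o(p)}$ queries, $e^{\nu_d}$ | 1.359 | 1.671 | 1.693 | 1.781 |

*Table 2: The variance overstates the necessary size by an exponential factor in every dimension.*

## 6 Conclusion

We determined the exponential rate of the best norm-preserving sketch built from rank-one measurements. Independent complex measurements attain it in every dimension. Adaptivity and nonlinear estimation cannot remove the exponential cost.

Two constants remain undetermined. For adaptive norm estimation with constant ratio, the optimal base for large $d$ lies between $1.128$ and $e^{1-\gamma}$. For sketches of symmetric tensors, it lies between $e/2$ and $e^{1-\gamma}$. Our lower bounds also require the guarantee to hold for linear combinations of inputs, as it does in subspace embeddings. They do not apply to methods that only estimate the kernel of a single pair of points.

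## Appendix A: Proof of Lemma 1

(a) Let $p=1$ and $\|M\|_F=1$. By unitary invariance, $\|Mw_1\|^2$ has the law of a convex combination of the variables $|w_{1,a}|^2$. The function $y^q$ is convex for the stated $q$ and linear at $q=1$, which gives the claim. For general $p$, contract one mode at a time and apply this case to the Frobenius norm of the remaining array.

(b) We have $\|\operatorname{Re}z\|^2=\frac N2(1+\rho\cos\phi)$, where $\langle z,z\rangle=N\rho e^{i\phi}$, $0\le\rho\le1$, and $\phi$ may be taken uniform. This is at least $\frac N2\cos^2(\phi/2)$. Also $\Pr[|\cos(\phi/2)|<\eta]=\frac2\pi\arcsin\eta\le\eta$.

(c) Let $\|M\|_F=1$. Then $\|MZ\|^2$ is a positive semidefinite quadratic form in $Z$ with trace $1$, so $\mathbb Ee^{-s\|MZ\|^2}\le(1+2s)^{-1/2}$. Apply Markov's inequality with $s=1/(2\eta)$. ∎

## Appendix B: Proof of Theorem 3

We first record a standard change-of-measure bound.

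**Lemma 7.** *Let $Z$ be a standard Gaussian vector in a real Euclidean space, and let $s$ be a fixed vector. A deterministic algorithm makes adaptive linear measurements of its input. Let $W$ be their span when the input is $Z$. For every $\eta>0$, the transcripts on the inputs $Z$ and $Z+s$ have total variation distance at most $\eta/2+\Pr[\|P_Ws\|>\eta]$.*

**Proof.** Orthonormalize the measurements as they are made, obtaining $v_1,v_2,\dots$. Given the past, the $k$th answer is $\mathcal N(0,1)$ on input $Z$ and $\mathcal N(\langle v_k,s\rangle,1)$ on input $Z+s$.

Stop just before the first $k$ for which $\sum_{j\le k}\langle v_j,s\rangle^2>\eta^2$. By the chain rule, the stopped transcripts have relative entropy at most $\eta^2/2$. By Pinsker's inequality, their total variation distance is at most $\eta/2$. So for every event $E$ of the full transcript,

$$
\Pr\nolimits_Z[E]\le\Pr\nolimits_Z[E,\text{ no stop}]+\Pr\nolimits_Z[\text{stop}]\le\Pr\nolimits_{Z+s}[E]+\eta/2+\Pr[\|P_Ws\|>\eta].\qquad∎
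$$

**The hard instance.** We treat problems 1 and 3 together. Put $y=\operatorname{Re}w$. Let $V\subseteq\mathbb R^N$ be the span of the real and imaginary parts of the queries.

- In problem 1, let $Z$ be a standard Gaussian tensor, $s=y$ and $|\cdot|_*=\|\cdot\|$. The measured subspace is $W=V$.
- In problem 3, let $Z$ be standard Gaussian in the symmetric matrices with the Frobenius inner product. Let $s=yy^\top/\|y\|$ and $|\cdot|_*=\|\cdot\|_{\rm op}$. The measured subspace is $W=\{M:P_{V^\perp}MP_{V^\perp}=0\}$.

In both cases,

$$
\mathbb E|Z|_*\le2\sqrt N,\qquad|s|_*=\|y\|,\qquad\|P_Ws\|^2\le2\|P_Vy\|^2\le2\|P_Vw\|^2 .
$$

In problem 3, the first bound is the standard estimate for Gaussian matrices. The third follows from $\|P_W(yy^\top)\|_F^2=\|y\|^4-\|P_{V^\perp}y\|^4$.

Let $\lambda=4000\sqrt K$. By Markov's inequality and Lemma 1(b), each of the events $|Z|_*\le40\sqrt N$ and $\|y\|^2\ge N/800$ has probability at least $0.95$. On input $Z$, the output is therefore at most $1600KN$ with probability at least $0.7$.

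When both events hold, $|Z+\lambda s|_*>40\sqrt{KN}$. So on input $Z+\lambda s$, the output exceeds $1600KN$ with probability at least $0.65$. The two output laws thus have total variation distance at least $0.35$.

**The queries miss the signal.** Apply Lemma 7 with $\eta=0.1$, and average over $w$ and the algorithm's random seed. This gives

$$
0.3\le\Pr\big[\|P_Vw\|^2>1/(200\lambda^2)\big].
$$

Here $V$ is generated on input $Z$, so it is independent of $w$.

The rows of $P_V$ lie in the complex span of the $D$ queries and their conjugates. Hence $P_V$ has size at most $2D$, and $\|P_V\|_F^2\le2D$. Theorem 5 gives $\mathbb E\|P_Vw\|^{2\theta}\le2D\,m_d(\theta)^p$. By Markov's inequality,

$$
0.3\le(3.2\cdot10^9K)^\theta\cdot2D\,m_d(\theta)^p .
$$

This proves the lower bound for problems 1 and 3.

For problem 2, take $M=TT^\top$. Then $\operatorname{tr}M=\|T\|^2$, and each query is answered by two measurements of $T$. The constant $c=10^{-11}$ works for all three problems.

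The first special case is $\theta=1/2$. The second follows from (3) with $\theta=\sqrt{\log(D/c)/p}$, and it is trivial if this value is at least $1$.

**One query.** For a nonzero input, let $Y=|\langle w,T\rangle|^2/\|T\|^2$ or $Y=w^*Mw/\operatorname{tr}M$. Then $\Pr[Y>8]\le1/8$. By Lemma 1(a) and (3) with $t=1/(2\sqrt p)$,

$$
\Pr\big[Y<e^{-\nu_dp-6\sqrt p}\big]\le e^{3t^2p-6t\sqrt p}=e^{-9/4}<1/8 .
$$

Multiplying $|\langle w,T\rangle|^2$ or $w^*Mw$ by $e^{\nu_dp+6\sqrt p}$ gives ratio $8e^{\nu_dp+6\sqrt p}$. ∎

The hidden product must be complex in this argument. For $d=2$, the measurement $(1,i)^{\otimes p}$ returns the norm of every real product tensor exactly, up to a phase. By Remark 1 it costs only $p+1$ real queries.

## Appendix C: Proof of Theorem 4

All modes now receive the same vector, so they cannot be removed one at a time. We replace the induction of Theorem 5 by a continuous interpolation.

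**Lemma 8.** *Let $\Phi$ have size at most $D$, and put $f(x)=\Phi x^{\otimes p}$. For a standard complex Gaussian $g\in\mathbb C^d$ and $0<\theta<1$,*

$$
\mathbb E\|f(g)\|^{2\theta}\le\theta^{\theta p}\,(2^pD)^{1-\theta}\,\big(\mathbb E\|f(g)\|^2\big)^\theta .
$$

**Proof.** For $y\in\mathbb C^d$ and $v\ge0$, define a matrix $G=G(y,v)$ by

$$
G_{(k,\alpha),\beta}=v^{(|\alpha|+|\beta|)/2}\,\frac{\partial^{\alpha+\beta}f_k(y)}{\sqrt{\alpha!\,\beta!}} .
$$

Here $k$ is an output coordinate, and $\alpha,\beta$ are multi-indices of degree at most $p$. This is the coefficient matrix of $f(y+\sqrt v(b+c))$ in the monomials $b^\alpha c^\beta/\sqrt{\alpha!\beta!}$. These monomials are orthonormal when $b,c$ are independent standard complex Gaussian vectors.

Let $Q$ and $Q'$ be the diagonal matrices with entries $|\alpha|$ on the rows and $|\beta|$ on the columns, respectively. Put $Y_j=\partial G/\partial y_j$. For $v>0$, column $\beta$ of $Y_j$ is $\sqrt{(\beta_j+1)/v}$ times column $\beta+e_j$ of $G$, and it is zero if $|\beta|=p$. The same holds for rows. Hence

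$$
\sum_jY_jY_j^*=\frac{GQ'G^*}v,\qquad\sum_jY_j^*Y_j=\frac{G^*QG}v,\qquad\frac{\partial G}{\partial v}=\frac{QG+GQ'}{2v}. \tag{11}
$$

Take $y=\sqrt a\,g$ and define

$$
\Lambda_s(a,v)=\mathbb E\log\det(I+sGG^*),\qquad F(a,v)=\mathbb E\operatorname{tr}(GG^*)^\theta .
$$

For a scalar function $\varphi$, write

$$
[\varphi]_s=\mathbb E\big[\operatorname{tr}Q\,\varphi(sGG^*)+\operatorname{tr}Q'\varphi(sG^*G)\big].
$$

Let $\kappa(x)=x/(1+x)$ and $\chi(x)=x/(1+x)^2$, and define $R_s,R'_s$ as in Theorem 6. The heat equation, the computation (7), Cauchy–Schwarz and (11) give

$$
\partial_a\Lambda_s=\mathbb E\sum_j\partial_{y_j}\partial_{\bar y_j}\log\det(I+sGG^*)=s\,\mathbb E\sum_j\operatorname{tr}(Y_j^*R_sY_jR'_s)\le\frac{[\chi]_s}{2v}.
$$

The last identity in (11) gives $\partial_v\Lambda_s=[\kappa]_s/v$. Fix $v_0>0$ and follow the path $a=1-t$, $v=v_0+\theta t/2$ for $0\le t\le1$. Along it,

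$$
\frac{d\Lambda_s}{dt}\ge\frac{[\theta\kappa-\chi]_s}{2v}.
$$

Since $\chi(x)=x\kappa'(x)$, for every $\lambda\ge0$ we have

$$
\int_0^\infty(\theta\kappa-\chi)(s\lambda)\,s^{-\theta-1}ds=-\Big[s^{-\theta}\kappa(s\lambda)\Big]_{0}^{\infty}=0 .
$$

The integral of the absolute value is $O(\lambda^\theta)$, so Fubini's theorem applies. Integrating over $t$, and then over $s$ using (10), gives $F(1,v_0)\le F(0,v_0+\theta/2)$. Let $v_0\to0$ and use the homogeneity of $f$:

$$
\mathbb E\|f(g)\|^{2\theta}=F(1,0)\le F(0,\theta/2)=\theta^{\theta p}F(0,1/2).
$$

The matrix $G(0,1/2)$ holds the coefficients of $f((b+c)/\sqrt2)$, so its squared Frobenius norm is $\mathbb E\|f(g)\|^2$. A product of $p$ linear forms in $b+c$ expands into $2^p$ terms, each a function of $b$ times a function of $c$. The matrix therefore has rank at most $2^pD$. By concavity,

$$
F(0,1/2)\le(2^pD)^{1-\theta}\big(\mathbb E\|f(g)\|^2\big)^\theta .\qquad∎
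$$

**Proof of Theorem 4.** Restrict $\Phi$ to the symmetric tensors, and take $\|\Phi\|_F$ on that space. Its dimension is $N'=\binom{d+p-1}p$. Put $z=\sqrt{N'}\,(g/\|g\|)^{\otimes p}$. Then $\|z\|^2=N'$, and the law of $z$ is invariant under conjugation and under multiplication by $e^{i\phi}$.

Wick's formula gives $\mathbb E\|f(g)\|^2=p!\,\|\Phi\|_F^2$ and $\mathbb E\|g\|^{2p}=p!\,N'$. Since $\|g\|$ is independent of $z$, Lemma 8 gives

$$
\mathbb E\|\Phi z\|^{2\theta}\le\theta^{\theta p}(2^pD)^{1-\theta}\,\frac{(\mathbb E\|g\|^{2p})^\theta}{\mathbb E\|g\|^{2\theta p}}\,\|\Phi\|_F^{2\theta}.
$$

The function $q\mapsto\log\mathbb E\|g\|^{2q}=\log(\Gamma(d+q)/\Gamma(d))$ vanishes at $0$ and has second derivative at most $2/d$ for $q\ge0$. The fraction above is therefore at most $e^{(1-\theta)p^2/d}$.

With $\theta=1-t$ we have $\theta^\theta\le e^{-t+t^2}$. Hence

$$
\mathbb E\|\Phi z\|^{2(1-t)}\le D^t\,e^{-(1-\log2-p/d)tp+t^2p}\,\|\Phi\|_F^{2(1-t)} .
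$$

This is (4) with $w$ replaced by $z$ and $\mu_d$ replaced by $1-\log2-p/d$. The proof of Theorem 2(b) now applies unchanged, with $N'$ in place of $N$ and with $Z$ standard Gaussian in $\mathrm{Sym}^p(\mathbb R^d)$. ∎
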